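# Optimal Communication/Computation Tradeoffs in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the least time in which $n$ processors can minimize an average of $m$ convex $L$-Lipschitz losses over a ball of radius $R$ in high dimension. Each processor stores $m/n$ losses and accesses them one at a time through subgradients and proximal steps. A serial pass over the data takes one time unit and a message takes $r$. For every accuracy $\epsilon$ at or below the statistical level, the least time is of order $\frac{LR}{\epsilon\sqrt m}\big(\frac1n+\sqrt r+r\sqrt n\big)$. The speedup is therefore linear up to $1/\sqrt r$ processors, flat up to $1/r$, and decreasing after that. The lower bound covers all randomized algorithms, all topologies and all placements of the data, even a placement chosen with full knowledge of the losses. The matching algorithm never moves data and sends one vector per message.

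## I. Introduction

When messages take time, what is the right size for a cluster, and how much should a processor compute between two messages? We answer both questions for the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\frac1m\sum_{j=1}^m l_j(x),\tag{1}$$

in which the losses $l_j$ are convex and Lipschitz and are divided evenly among $n$ processors.

Tsianos, Lawlor and Rabbat [1] posed these questions in a model with a single hardware parameter $r$, the cost of a message relative to a pass over the data. They studied one algorithm, distributed dual averaging (DDA) [2]. By optimizing its error bound they found that a complete graph should have $1/\sqrt r$ nodes and that an expander keeps gaining as it grows. They also argued for lengthening the intervals between messages over time. An upper bound for one method cannot tell us which of these conclusions belong to the problem itself.

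Later work settled several neighboring questions. For an adversarial partition of the data, order $1/\epsilon$ communication rounds are necessary and sufficient [3]–[5]. The serial complexity of (1) is known [6], and variance-reduced methods have been distributed in several ways [7]–[9]. Lee, Lin, Ma and Yang [9] showed that random placement saves rounds for smooth, strongly convex losses, and gave a lower bound for a class of first-order methods. Intermittent communication with a stream of fresh samples is treated in [10], [11]. To our knowledge, none of these results gives the least time for a fixed dataset when the algorithm, the placement and the network are all free.

This paper finds that time. Its main ingredient is a tradeoff: the number of oracle calls per processor, multiplied by the number of rounds, must be at least of order $1/\epsilon^2$, however many processors are used. Two further constraints come from total work and from local storage. We show that, up to logarithms, these three constraints describe everything that is achievable. The value $1/\sqrt r$ of [1] turns out to be the smallest optimal cluster size over all algorithms, and $1/r$ is the largest.

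The proofs use several earlier ideas. The lower bound starts from the hidden chains of [6] and spreads their links over the data, as in [9]. We run many chains at once, arranged so that no pattern of data access completes more than half of them. The algorithm combines minibatch proximal steps analyzed by stability [12], their acceleration [13], the snapshot momentum of Katyusha [7], and an inner solver run on one machine [9], [12]. To reuse a single random sample indefinitely, we solve each subproblem accurately and perturb its solution. This device is due to Jin, Karmarkar, Sidford and Wang [14] in optimization, and goes back to Saks and Zhou [15].

Section II fixes the model and recalls two tools. Section III states the results and their consequences. Section IV proves the lower bounds, Section V gives the algorithm, and Section VI lists what remains open.

## II. Distributed Optimization with Proximal Oracles

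Norms are Euclidean. There are $m\ge2$ losses $l_j:\mathbb R^d\to\mathbb R$, each convex and $L$-Lipschitz. The set $\mathcal X$ is closed and convex and lies in the ball of radius $R$ about the origin. As in [1], we assume that $n$ divides $m$. For an accuracy $\epsilon\le LR$ we write

$$s=\frac mn,\qquad N=\frac{LR}{\epsilon},\qquad M=\min\{m,N^2\},\qquad \Lambda=C_0\log(2mdN).$$

Here $C_0$ is a large absolute constant. The letters $c$ and $C$ denote other positive absolute constants.

A *placement* assigns each loss to one processor, with $s$ losses per processor. In one *call*, a processor chooses a loss $l_j$ that it stores, a point $x\in\mathcal X$ and a number $\eta>0$. It receives $l_j(x)$, the subgradient of least norm at $x$, and

$$\operatorname{prox}_{\eta l_j}(x)=\operatorname*{argmin}_{y\in\mathbb R^d}\Big\{l_j(y)+\frac1{2\eta}\|y-x\|^2\Big\}.$$

The processors know the placement and share a random seed. An algorithm is *$\epsilon$-accurate* if its output $\hat x\in\mathcal X$ satisfies $\mathbb EF(\hat x)-\min_{\mathcal X}F\le\epsilon$ on every instance. In the lower bounds, the placement may be any function of the losses and the seed. In the upper bounds, it depends on the seed alone.

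For the hinge losses used for metric learning in [1], a proximal step is a truncated subgradient step and has the same cost. Some such oracle is needed for the question of cluster size to be interesting. With subgradients alone, $\Omega(N^2)$ sequential calls are necessary in high dimension [16], [10], and a single processor running stochastic subgradient descent already matches that bound.

### A. Smoothing and Prox-SVRG

Let $\beta=L^2/\epsilon$ and let $\phi_j(x)=\min_y\{l_j(y)+\frac\beta2\|y-x\|^2\}$ be the Moreau envelope of $l_j$. It is convex, $L$-Lipschitz and $\beta$-smooth, and

$$l_j-\frac\epsilon2\le\phi_j\le l_j,\qquad \nabla\phi_j(x)=\beta\big(x-\operatorname{prox}_{l_j/\beta}(x)\big).\tag{2}$$

One call therefore yields one gradient of $\phi_j$.

We also use the Prox-SVRG method of Xiao and Zhang [17]. Let $P$ be an average of convex $\beta'$-smooth components plus a closed convex function, and suppose that $P$ is $\lambda$-strongly convex with $\lambda\le\beta'$. A *stage* computes the gradient of the average once. It then takes $\lceil100\beta'/\lambda\rceil$ steps of size $1/(10\beta')$, each using two gradients of an independent, uniformly drawn component. By the main theorem of [17], $S$ stages started at $y$ return a point $y_S$ with

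$$\mathbb EP(y_S)-\min P\le0.85^S\,\big(P(y)-\min P\big).\tag{3}$$

## III. The Optimal Communication/Computation Tradeoff

### A. Time model

We keep the units of [1]. A call takes $1/m$ time units. A message takes $r$ time units, and no information passes between processors in less time. Vector arithmetic and projections onto $\mathcal X$ are not charged.

Our lower bounds use only the delay $r$. They allow messages of any length, any number of simultaneous messages, adaptive topologies, and computation that overlaps with communication. Our algorithm needs none of these freedoms.

An algorithm is *synchronous with $H$ rounds and $T$ calls* if it consists of $H$ phases, each followed by a round of messages. In phase $t$ every processor makes at most $h_t\ge1$ calls, and $T=\sum_th_t$. In a round of our algorithm each processor sends or receives at most one vector in $\mathbb R^d$, so the running time is at most $T/m+Hr$.

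### B. Rounds against calls

**Theorem 1.** *Let $n\ge2$ and $T\ge H\ge1$, and consider the conditions*

$$TH\ge N'^2,\qquad H\ge\frac{N'}{\sqrt s},\qquad T\ge\frac{N'\sqrt M}{n}.\tag{4}$$

*(a) Suppose that a synchronous algorithm with $H$ rounds and $T$ calls is $\epsilon$-accurate on the ball of radius $R$ in a dimension $d\ge(mT)^C$. Then (4) holds with $N'=cN/\log(2n)$.*

*(b) Suppose that (4) holds with $N'=N$. Then for every $d$ and $\mathcal X$ there is an $\epsilon$-accurate synchronous algorithm with $O(\Lambda^4H)$ rounds and $O(\Lambda^4T)$ calls.*

The third condition is the serial bound of [6] divided by $n$. The second is a nonsmooth counterpart of the round bound in [9], here valid for every algorithm and placement. The first shows that the other two cannot be tight together when $n$ is large. For $N^2\ge m$, reaching the smallest $H$ multiplies $T$ by about $\sqrt n$, and reaching the smallest $T$ multiplies $H$ by about $\sqrt n$.

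### C. The least time

Let $\tau^*(\epsilon)$ be the least worst-case running time of an $\epsilon$-accurate algorithm, synchronous or not, on the ball of radius $R$.

**Theorem 2.** *Let $n\ge1$, $\frac1m\le r\le1$, $\epsilon\le\frac{LR}{500\sqrt m}$ and $d\ge(mN)^C$. Then*

$$\frac{c}{\log(2n)}\;\le\;\frac{\tau^*(\epsilon)}{\frac{LR}{\epsilon\sqrt m}\Big(\frac1n+\sqrt r+r\sqrt n\Big)}\;\le\;C\Lambda^4.\tag{5}$$

*The upper bound holds for every $d$ and $\mathcal X$.*

Logarithmic factors are suppressed in the rest of this section.

**Number of processors.** The best possible time is $\frac{LR}\epsilon\sqrt{r/m}$, and it is attained exactly in the range

$$\frac1{\sqrt r}\le n\le\frac1r.$$

This range does not depend on $\epsilon$. Below it, the speedup is linear with respect to the best serial algorithm. Above it, the time grows like $\sqrt n$ on every network, expanders included, because each processor holds too little data to make progress alone.

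**Frequency of communication.** Suppose that $n\ge2$ and that every phase has length $h$. The first condition in (4) gives $H\gtrsim N/\sqrt h$, so the time is at least of order $N(\sqrt h/m+r/\sqrt h)$. This matches the best time only when $h\approx rm$. Processors should therefore spend comparable amounts of time computing and communicating.

If instead $h_t$ grows like $t^p$ with $p>0$, the second condition forces $T=\Omega(\epsilon^{-1-p})$ for fixed $m$ and $n$. Increasingly sparse communication, which [1] found useful for DDA, is thus polynomially slower than the optimum.

**Earlier methods.** The table expresses known guarantees in our units, on a bounded-degree expander and for $N^2\ge m$. The first two methods use only subgradients. The next three are applied to the envelopes (2), with the regularizer $\frac{\epsilon}{2R^2}\|x\|^2$ added.

| Method | Time |
|---|---|
| DDA [1], [2] | $N^2(1/n+r)$ |
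| Stochastic communication sliding [5] | $N^2/m+Nr$ |
| Minibatch Katyusha [7] | $\frac N{\sqrt m}(1/n+r\sqrt m)$ |
| ADFS [8] | $\frac N{\sqrt m}(1/\sqrt n+r\sqrt m)$ |
| DASVRG [9], while its stored fresh samples last | $\frac N{\sqrt m}(1/\sqrt n+r\sqrt n)$ |
| Theorem 2, upper and lower bound | $\frac N{\sqrt m}(1/n+\sqrt r+r\sqrt n)$ |

At $n=1/\sqrt r$, the last line gains a factor $r^{-1/4}$ over DASVRG and a factor $\sqrt{rm}$ over Katyusha.

## IV. A Lower Bound for All Algorithms

Say that an algorithm on $\nu$ processors is *$(H,b)$-limited* if its run is divided into $H$ windows with two properties:

- In each window, each processor queries at most $b$ distinct losses.
- A query depends only on the seed, the placement, all answers from earlier windows, and the same processor's earlier answers in the current window.

The output may depend on all the answers. We let every processor query any loss, so the placement acts only as advice about the instance, taking at most $m^m$ values. Let $Q$ bound the number of calls of one processor in one window. We may assume that these limits are enforced whatever answers the algorithm receives.

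We prove the following for every integer $1\le b\le m/2$. In every dimension above a fixed polynomial in $m,\nu,H,Q$, each $(H,b)$-limited algorithm has an instance on the ball with

$$\mathbb EF(\hat x)-\min F\ \ge\ \frac{LR}{70\,H\sqrt b\,\log_2(16\nu)}.\tag{6}$$

### A. The hard problem

Set

$$q=2b,\qquad K=H\lceil2\log_2(16\nu)\rceil,\qquad J=8q(q+\nu H).$$

A *schedule* is a family of sets $A_{i,t}\subseteq\{1,\dots,q\}$ of size at most $b$, indexed by $i\le\nu$ and $t\le H$. It *reads* a word over $\{1,\dots,q\}$ if the word can be cut into $H$ consecutive, possibly empty pieces such that, for each $t$, a single set $A_{i,t}$ contains all letters of piece $t$.

Appendix A constructs words $\theta^1,\dots,\theta^J$ of length $K$ in which adjacent letters differ, each letter occurs at most $2JK/q$ times in total, and

$$\#\{a:\text{the schedule reads }\theta^a\}\le J/2\quad\text{for every schedule}.\tag{7}$$

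The words are fixed, and the algorithm may know them.

Take $JK$ disjoint blocks of $D$ coordinates, with $D$ specified in Appendix B. In block $(a,k)$, draw an independent, uniformly distributed unit vector $v_{a,k}$. Put $\rho=R/\sqrt{JK}$ and $\delta=\rho/(4K)$, and define the *links*

$$e_{a,k}(x)=\max\{0,\ \langle x,v_{a,k-1}\rangle-\langle x,v_{a,k}\rangle-\delta\},\qquad a\le J,\quad 1\le k\le K,$$

where $\langle x,v_{a,0}\rangle$ stands for the constant $\rho$. For each letter $\ell$, the loss of *type* $\ell$ is

$$\mu\sum_{(a,k):\ \theta^a_k=\ell}e_{a,k}(x),\qquad\mu=\frac L2\sqrt{\frac q{JK}}.\tag{8}$$

Adjacent letters differ, so the links in (8) involve disjoint blocks. Each link is $\sqrt2$-Lipschitz, and hence (8) has Lipschitz constant at most $\mu\sqrt{4JK/q}=L$. We give each type to $\lfloor m/q\rfloor\ge m/(2q)$ of the losses and set the remaining losses to zero.

The point $\rho\sum_{a,k}v_{a,k}$ has norm $R$ and makes every link vanish, so $\min F=0$. On the other hand, if $|\langle x,v_{a,K}\rangle|<\delta/2$, then telescoping gives

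$$\sum_ke_{a,k}(x)\ge\rho-\delta/2-K\delta\ge\rho/2.$$

If this happens for at least $J/2$ values of $a$, then

$$F(x)\ge\frac\mu{2q}\cdot\frac J2\cdot\frac\rho2=\frac{LR}{16K\sqrt q}.\tag{9}$$

### B. What the processors can discover

We compare the true run with a *truncated run*. In the latter, each processor carries counters $\pi_1,\dots,\pi_J$, initially zero. A call to a loss of type $\ell$ is answered from (8) with only the links $k\le\pi_a+1$ retained. The processor then adds one to every counter $\pi_a<K$ for which $\theta^a_{\pi_a+1}=\ell$. At the end of a window, each counter is replaced by its maximum over the processors. The output is assigned the final counters.

Appendix B shows that with probability at least $3/4$, simultaneously for all values of the placement, every query and the output of the truncated run satisfy

$$|\langle x,v_{a,k}\rangle|<\delta/2\qquad\text{whenever }k>\pi_a.\tag{10}$$

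Here $\pi$ denotes the counters just before the query or output $x$.

On this event the two runs coincide. Indeed, an omitted link has $k-1>\pi_a$, so by (10) it vanishes near $x$. It affects neither the value nor the subgradients. The proximal point of the truncated loss differs from $x$ only in the blocks of retained links, so the omitted links vanish there too. Since they are nonnegative, that point is also the proximal point of the full loss. By induction, all answers agree.

Now let $A_{i,t}$ be the set of types queried by processor $i$ in window $t$. The increase of a counter over a window is achieved by one processor. Hence $\pi_a=K$ at the end only if this schedule reads $\theta^a$. By (7), at least $J/2$ counters stay below $K$, and by (10) the output satisfies (9).

Averaging over the vectors $v_{a,k}$ yields a fixed instance with expected error at least $3LR/(64K\sqrt{2b})$. Since $K\le\frac94H\log_2(16\nu)$, this proves (6).

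### C. From windows to rounds and time

**Total work.** Suppose that an $\epsilon$-accurate algorithm makes at most $W\ge1$ calls in all. One processor can simulate it, so we apply (6) with $\nu=1$. If $W\le m/2$, use one window and $b=W$. Otherwise use $b=\lfloor m/2\rfloor\ge m/3$ and $\lceil W/b\rceil\le2W/b$ windows. The two cases give, respectively,

$$W\ge\frac{N^2}{280^2}\qquad\text{and}\qquad W\ge\frac{N\sqrt m}{1000}.\tag{11}$$

**Theorem 1(a).** Taking $W=nT$ in (11) gives the third condition in (4). The algorithm is $(H,s)$-limited and $s\le m/2$, so (6) gives the second.

For the first, cut the phases into windows of at most $\lceil T/H\rceil\le2T/H$ calls. There are at most $2H$ windows. Applying (6) with $b=\min\{\lceil T/H\rceil,s\}$ gives

$$2H\sqrt{2T/H}\ge \frac{N}{70\log_2(16n)},$$

which is the first condition.

**The lower bound in Theorem 2.** Let an $\epsilon$-accurate algorithm run in time $\tau$. We may assume $\tau\le3N$, since otherwise the bound holds already. The required dimension is then polynomial in $mN$.

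Because $N\ge500\sqrt m$, the case $W\le m/2$ of (11) is impossible. Hence $nm\tau\ge N\sqrt m/1000$. This is the term $1/n$ in (5), and it settles the case $n=1$.

For $n\ge2$, divide time into $H=\lfloor\tau/r\rfloor+1$ windows of length $r$, and assign each call to the window in which it starts. Any information that reaches a processor during a window left its source before that window began. The algorithm is therefore $(H,b)$-limited with $b=\min\{\lceil rm\rceil,s\}$.

Since $\sqrt b\,\log_2(16n)\le3.54\sqrt m$, inequality (6) forces $H\ge2$. Using $\lceil rm\rceil\le2rm$, we obtain

$$\tau\ge\frac{rH}2\ge\frac{rN}{140\sqrt b\,\log_2(16n)}\ge\frac{N\max\{\sqrt{r/2},\ r\sqrt n\}}{140\sqrt m\,\log_2(16n)}.$$

These are the other two terms in (5).

## V. A Matching Algorithm

For every real $b$ with $1\le b\le\min\{s,N^2\}$, we construct an $\epsilon$-accurate algorithm with

$$O\Big(\Lambda^4\frac N{\sqrt b}\Big)\text{ rounds}\qquad\text{and}\qquad O\Big(\Lambda^4N\Big(\sqrt b+\frac{\sqrt M}n\Big)\Big)\text{ calls}.\tag{12}$$

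Theorem 1(b) follows with $b=\max\{1,N^2/H^2\}$. For this choice, (4) and $T\ge H$ give $b\le s$, $N/\sqrt b\le H$ and $N\sqrt b\le T$. The upper bound in Theorem 2 follows with $b=\min\{rm,s\}$.

The only communication is the broadcast of a vector from processor 1, or the summation of vectors into it. Each takes $O(\log n)$ rounds on a binary tree, or on a breadth-first tree of a bounded-degree expander.

Write $\Phi=\frac1m\sum_j\phi_j$, let $x^\circ$ minimize $\Phi$ over $\mathcal X$, and put $\Delta(x)=\Phi(x)-\Phi(x^\circ)$. By (2), it suffices to reach $\mathbb E\Delta=O(\epsilon)$ and then rescale $\epsilon$ by a constant.

If $s<\Lambda$, Nesterov's method [18] does so with $O(N)$ full gradients of $\Phi$, which is within (12). Otherwise we replace $b$ by $\min\{b,s/\Lambda\}$, which increases $N/\sqrt b$ by a factor of at most $\sqrt\Lambda$. From now on we thus have $b\Lambda\le s$.

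### A. Simple Case: Exact Subproblems

We first analyze an *ideal* process that ignores where the data are stored. Its parameters are

$$\lambda=\frac\beta b,\quad I=\Big\lceil\frac{16N}{\sqrt b}\Big\rceil,\quad\alpha=\frac8I,\quad B=\max\{\sqrt{bM},\,nb\Lambda\},\quad\sigma=\frac\epsilon{\sqrt d\,(L+\beta R)}.$$

Note that $\alpha\le1/2$ and $B\le m$. The process keeps a snapshot point $\tilde x$, which is used only at high accuracy:

- If $N^2\le m$, set $\gamma=0$ and $\tilde g_j=0$.
- If $N^2>m$, set $\gamma=4b/B\le1/2$ and $\tilde g_j=\nabla\phi_j(\tilde x)$.

Let $\bar g=\frac1m\sum_j\tilde g_j$ and $\psi_j(x)=\phi_j(x)-\langle\tilde g_j,x\rangle$.

A *sweep* starts from a point $x_0\in\mathcal X$, with $z_0=\tilde x=x_0$. At step $k=1,\dots,I$, it draws a batch $\mathcal B_k$ that contains each index independently with probability $B/m$. With

$$\Phi_k(x)=\langle\bar g,x\rangle+\frac1B\sum_{j\in\mathcal B_k}\psi_j(x),\qquad X_k(z)=(1-\alpha-\gamma)x_{k-1}+\gamma\tilde x+\alpha z,$$

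the updates are

$$z_k^+=\operatorname*{argmin}_{z\in\mathcal X}\Big\{\Phi_k(X_k(z))+\frac{\lambda\alpha^2}2\|z-z_{k-1}\|^2\Big\},\tag{13}$$

$$z_k=\Pi_{\mathcal X}(z_k^++\sigma\zeta_k),\qquad x_k=X_k(z_k).\tag{14}$$

Here $\zeta_k$ is a fresh standard Gaussian vector and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. When $\gamma>0$, after every $u=\lfloor1/\gamma\rfloor$ steps the snapshot becomes the average of the last $u$ points $x_k$. The sweep returns $\bar x=\frac1I\sum_{k=1}^Ix_k$.

Condition on the state before step $k$. The point $x^+=X_k(z_k^+)$ solves

$$\underset{x\in X_k(\mathcal X)}{\text{minimize}}\quad P_k(x)=\Phi_k(x)+\frac\lambda2\|x-X_k(z_{k-1})\|^2.\tag{15}$$

We have $\mathbb E\Phi_k(x)=\Phi(x)$ at every fixed point $x$. At $x^+$, which depends on the batch, Appendix C shows that

$$\mathbb E\big[\Phi(x^+)-\Phi_k(x^+)\big]\le\frac{2\,\mathbb EG}{\lambda B},\qquad G=\frac1B\sum_{j\in\mathcal B_k}\|\nabla\psi_j(x^+)\|^2.\tag{16}$$

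Let $g=\nabla\Phi_k(x^+)$. Convexity gives $\Phi_k(x^+)\le\Phi_k(y)+\langle g,x^+-y\rangle$ for every $y$. When $\gamma>0$ and $y=\tilde x$, we may subtract $G/(2\beta)$ from the right side. This is because $\nabla\psi_j(\tilde x)=0$ and every convex $\beta$-smooth function $\psi$ satisfies

$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\frac1{2\beta}\|\nabla\psi(y)-\nabla\psi(x)\|^2.$$

Average the inequalities for $y=x_{k-1},\tilde x,x^\circ$ with weights $1-\alpha-\gamma,\gamma,\alpha$. The result is

$$\Phi_k(x^+)\le(1-\alpha-\gamma)\Phi_k(x_{k-1})+\gamma\Phi_k(\tilde x)+\alpha\Phi_k(x^\circ)+\alpha\langle g,z_k^+-x^\circ\rangle-\frac{\gamma G}{2\beta}.$$

With $V(z)=\frac{\lambda\alpha^2}2\|z-x^\circ\|^2$, optimality in (13) gives

$$\alpha\langle g,z_k^+-x^\circ\rangle\le\lambda\alpha^2\langle z_k^+-z_{k-1},\,x^\circ-z_k^+\rangle\le V(z_{k-1})-V(z_k^+).$$

Now take expectations and add (16). If $N^2>m$, the terms in $G$ cancel, since $\gamma/(2\beta)=2/(\lambda B)$. If $N^2\le m$, then $\mathbb EG\le L^2$ and $B\ge N\sqrt b$, so the right side of (16) is at most $2\epsilon\sqrt b/N\le5\alpha\epsilon$.

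The perturbation (14) moves $z_k^+$ by at most $\sigma\sqrt d$ in expectation. It therefore raises $\Delta+V$ by at most $(\alpha L+2\lambda\alpha^2R)\sigma\sqrt d\le\alpha\epsilon$. Altogether,

$$\mathbb E[\Delta(x_k)+V(z_k)]\le(1-\alpha-\gamma)\Delta(x_{k-1})+\gamma\Delta(\tilde x)+V(z_{k-1})+6\alpha\epsilon.\tag{17}$$

We sum (17) over the sweep. When $\gamma>0$, Jensen's inequality bounds the sum of the values $\Delta(\tilde x)$ by $u\Delta(x_0)+\sum_{k=1}^I\Delta(x_k)$, and $\gamma u\le1$. In both cases,

$$\alpha\sum_{k=1}^I\mathbb E\Delta(x_k)\le2\Delta(x_0)+2\lambda\alpha^2R^2+6\alpha I\epsilon.$$

Dividing by $\alpha I=8$ and using $\beta R^2=\epsilon N^2$, we get

$$\mathbb E\Delta(\bar x)\le\tfrac14\Delta(x_0)+7\epsilon.\tag{18}$$

We run $\lceil\log_4(2N)\rceil$ sweeps, each starting from the output of the previous one. Since $\Delta\le2N\epsilon$ on $\mathcal X$, the final point has $\mathbb E\Delta\le11\epsilon$.

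### B. General Case: Reusing One Random Sample

The subproblem (15) has condition number $O(b)$, so one processor can solve it in few rounds if it holds a random sample of the batch. The difficulty is that its data never change, and the iterates could become correlated with them. The noise in (14) prevents this.

**Placement.** Draw $\omega_1,\dots,\omega_s$ independently and uniformly from $\{1,\dots,m\}$. Give these losses to processor 1, and complete the placement arbitrarily. Completing it uniformly at random produces an ordinary random partition. The batches are drawn independently of the placement.

**Implementation.** Call step $k$ *regular* if all of the following hold:

- $|\mathcal B_k|\ge B/2$.
- No processor stores more than $2B/n$ members of $\mathcal B_k$.
- At least $B/(4n)$ terms of $\omega_1,\dots,\omega_s$ lie in $\mathcal B_k$.

Every processor can check this from the seed. Since $B/n\ge\Lambda$, Chernoff bounds show that a step is irregular with probability at most $(n+2)e^{-c\Lambda}$.

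In a regular step $|\mathcal B_k|\le2B$. Hence (15) is an average of the $2\beta$-smooth functions $(|\mathcal B_k|/B)\psi_j$, plus a $\lambda$-strongly convex term whose proximal map costs one projection. We run $S=\lfloor\Lambda/1000\rfloor$ stages of Prox-SVRG on it, starting from $X_k(z_{k-1})$.

All processors contribute to the batch gradient that opens a stage. Processor 1 performs the stochastic steps alone. For its draws it takes the successive terms of $\omega$ that lie in $\mathcal B_k$, starting again from $\omega_1$ for each new $k$. It needs $S\lceil200b\rceil\le b\Lambda/4\le B/(4n)$ terms, so there are enough.

Write the result as $X_k(\hat z_k)$. In an irregular step, set $\hat z_k=z_{k-1}$. The actual algorithm is the ideal process with $\hat z_k$ in place of $z_k^+$ in (14). All of its queries lie in $\mathcal X$.

**Coupling.** Run the ideal and actual processes with the same batches. As long as their states agree, couple the two Gaussian vectors that are projected in (14) maximally. They then differ with probability at most $\min\{1,\|\hat z_k-z_k^+\|/\sigma\}$. Consequently,

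$$\Pr(\text{the processes ever differ})\le\sum_{\text{all steps}}\mathbb E\min\Big\{1,\frac{\|\hat z_k-z_k^+\|}\sigma\Big\},\tag{19}$$

where both $\hat z_k$ and $z_k^+$ are computed from the state of the *ideal* process.

The transition law of the ideal process does not involve $\omega$, so its state and its current batch are independent of $\omega$. For the analysis, extend $\omega$ to an infinite independent sequence. Condition on the ideal state and on a batch with $B/2\le|\mathcal B_k|\le2B$. The terms of $\omega$ that lie in $\mathcal B_k$ are then independent and uniform on $\mathcal B_k$. Thus (3) applies to the Prox-SVRG run driven by the infinite sequence, and in a regular step that run is the one we perform.

For such a batch, $\Phi_k$ is $5L$-Lipschitz, so the initial gap in (3) is at most $10LR$. By strong convexity, each term in (19) is at most

$$(n+2)e^{-c\Lambda}+\frac1{\alpha\sigma}\sqrt{\frac{20LR}\lambda}\;0.85^{S/2}.$$

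The factor in front of $0.85^{S/2}$ and the number of steps are both bounded by fixed polynomials in $mdN$. For $C_0$ large enough, the right side of (19) is therefore at most $1/N$. Since $\Delta\le2N\epsilon$, the actual output satisfies $\mathbb E\Delta\le13\epsilon$.

**Cost.** There are $O(\Lambda I)$ steps, each with $O(\Lambda)$ stages. A stage takes $O(\log(2n))=O(\Lambda)$ rounds and $O(B/n+b+\Lambda)=O(B/n)$ calls. This gives

$$O\Big(\Lambda^3\frac N{\sqrt b}\Big)\text{ rounds}\qquad\text{and}\qquad O\Big(\Lambda^3N\Big(\sqrt b+\frac{\sqrt M}n\Big)\Big)\text{ calls}.$$

When $N^2>m$, a sweep also computes $\bar g$ at most $1+2\gamma I$ times. Each computation takes $s$ calls, one broadcast and one summation. Because $B\ge\sqrt{bm}$, this adds $s+8Ibs/B=O(N\sqrt m/n)$ calls per sweep, which is within the same bounds. Restoring the factor $\sqrt\Lambda$ lost in reducing $b$ proves (12). This completes the proofs of both theorems.

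## VI. Conclusions and Future Work

In the time model of [1], with proximal access to individual losses, the parameter $r$ alone determines the optimal cluster sizes. They lie between $1/\sqrt r$ and $1/r$, and processors should compute for about as long as a message takes. No topology or placement of the data improves the resulting time by more than logarithmic factors.

These are worst-case statements in high dimension, and we have not optimized the constants or tested the algorithm on a cluster. Three questions remain open. The first is whether the factor $\log d$, which comes from the Gaussian perturbation, can be removed at high accuracy. The second is whether a gossip method with no distinguished processor can attain the same time. The third is how the answer changes when projections are charged, since our algorithm makes one at each stochastic step.

## Appendix

### A. Proof of equation (7)

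Draw the $J$ words independently. The first letter of a word is uniform, and each later letter is uniform among the $q-1$ letters different from its predecessor.

The number of occurrences of a given letter in one word lies in $[0,K]$ and has mean $K/q$, so its variance is at most $K^2/q$. By Chebyshev's inequality and a union bound, the probability that some letter occurs more than $2JK/q$ times in total is at most $q^2/J\le1/8$.

Fix a schedule and write $\kappa=K/H=\lceil2\log_2(16\nu)\rceil\ge8$. There are at most $\binom{K+H}H\le(e(\kappa+1))^H$ ways to cut a word, and at most $\nu^H$ ways to choose a set for each piece.

Fix these choices. At least $K-H$ letters are not the first of their piece. If the predecessor of such a letter lies in the chosen set, the letter itself does so with conditional probability at most $(b-1)/(q-1)\le1/2$. The schedule therefore reads a word with probability at most

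$$\big(2e\nu(\kappa+1)2^{-\kappa}\big)^H\le\tfrac14,$$

where we used $2^{\kappa/2}\ge16\nu$ and $2^{\kappa/2}\ge e(\kappa+1)/2$.

By Hoeffding's inequality, the schedule reads more than $J/2$ words with probability at most $e^{-J/8}$. There are at most $2^{q\nu H}$ schedules, and $2^{q\nu H}e^{-J/8}\le e^{-q^2}<1/8$. Some choice of words therefore has all the required properties.

### B. Proof of equation (10)

Fix the seed and a value of the placement. Consider either the output or one potential call, identified by its processor, its window and its position in that window. There are at most $\nu HQ+1$ such items.

For $\pi\in\{0,\dots,K\}^J$, let $E_\pi$ be the event that the item occurs in the truncated run with counters equal to $\pi$. We claim that $E_\pi$, and the point $x$ on that event, are determined by the vectors $v_{a,k}$ with $k\le\pi_a$.

To see this, replay the earlier windows and then the processor's earlier calls in the current window. Stop as soon as a call would raise a counter above $\pi$. In that case $E_\pi$ fails, because counters never decrease and are merged by taking maxima. Every answer before that moment involves only the stated vectors, which proves the claim.

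For $k>\pi_a$, the vector $v_{a,k}$ is independent of those vectors. Since $\|x\|\le R$, concentration on the sphere gives

$$\Pr\big(E_\pi\text{ and }|\langle x,v_{a,k}\rangle|\ge\delta/2\big)\le2\Pr(E_\pi)\,e^{-D\delta^2/(8R^2)}=2\Pr(E_\pi)\,e^{-D/(128JK^3)}.$$

The events $E_\pi$ are disjoint. Summing over $\pi$, over $(a,k)$, over the items and over the placements bounds the probability that (10) fails by

$$2m^mJK(\nu HQ+1)\,e^{-D/(128JK^3)}.$$

This is at most $1/4$ for $D=\lceil128JK^3\ln(8m^mJK(\nu HQ+1))\rceil$. The construction works in every dimension $d\ge JKD$, and $JKD$ is bounded by a polynomial in $m,\nu,H,Q$.

### C. Proof of equation (16)

Let $p=B/m$ and let $\xi_j$ be the indicator of $j\in\mathcal B_k$. Then

$$\Phi-\Phi_k=\frac1m\sum_{j=1}^m\Big(1-\frac{\xi_j}p\Big)\psi_j.$$

Fix $j$ and condition on the other indicators. Let $y^0$ and $y^1$ be the solutions of (15) for $\xi_j=0$ and $\xi_j=1$. Averaging over $\xi_j$ gives

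$$\mathbb E\Big[\Big(1-\frac{\xi_j}p\Big)\psi_j(x^+)\Big]=(1-p)\big(\psi_j(y^0)-\psi_j(y^1)\big).$$

The two objectives differ by $\psi_j/B$, and the one without $j$ is $\lambda$-strongly convex. Adding their optimality conditions yields

$$\lambda\|y^0-y^1\|^2\le\frac1B\langle\nabla\psi_j(y^1),\,y^0-y^1\rangle,$$

so $\|y^0-y^1\|\le\|\nabla\psi_j(y^1)\|/(\lambda B)$. By smoothness, and since $\beta/(\lambda B)=b/B\le1$,

$$\psi_j(y^0)-\psi_j(y^1)\le\Big(\frac1{\lambda B}+\frac\beta{2\lambda^2B^2}\Big)\|\nabla\psi_j(y^1)\|^2\le\frac2{\lambda B}\|\nabla\psi_j(y^1)\|^2.$$

Finally, $\frac1m\mathbb E\|\nabla\psi_j(y^1)\|^2=\frac1B\mathbb E\big[\xi_j\|\nabla\psi_j(x^+)\|^2\big]$. Summing over $j$ gives (16).
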